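# Newton acceleration with line search before identification: exact local rates on a Gaussian lasso model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton acceleration follows each proximal gradient step by a Newton step on the identified manifold, safeguarded by a line search. It is known to converge quadratically once the optimal manifold is found. We determine its behavior shortly before that, on underdetermined lasso problems with $n\to\infty$ variables and Gaussian data. We assume a weak-signal condition, which always holds for a pure-noise response. The method starts from a random point of the optimal manifold at distance of order $n^{-\beta}$ from the solution, $0<\beta<1/2$, with a short proximal gradient warm-up. Down to distance $n^{-1/2+\varepsilon}$, and as long as the stepsizes stay bounded away from one, the kinks crossed by the Newton direction multiply the curvature by $1+h\sqrt\kappa$. Here $\kappa$ is the bulk condition number of the Riemannian Hessian and $h$ is explicit. If $h\sqrt\kappa>1$, the best monotone line search therefore only multiplies the linear rate of the proximal gradient method by $(h\sqrt\kappa-1)/(h\sqrt\kappa+1)$. Identification then takes order $\log n$ iterations, with an explicit constant, whereas a bounded number of unit steps would suffice.

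## 1 Introduction

Proximal methods reveal the smooth structure of a nonsmooth problem as they solve it, which makes it possible to combine them with Newton's method. Bareilles, Iutzeler and Malick [2] alternate a proximal gradient step with a Riemannian Newton step on the manifold that it identifies. An Armijo line search makes the scheme globally convergent. They prove that, near a nondegenerate minimizer, the optimal manifold is eventually identified, the unit step is eventually accepted, and convergence is quadratic.

In this paper, we ask whether the last two properties can be extended to the iterations that precede identification. We consider the lasso problem
$$\min_{x\in\mathbb R^n}\ F(x)=\tfrac12\|Ax-b\|^2+\lambda\|x\|_1. \tag{P}$$
Here one Newton step from a point with the optimal signs returns the minimizer $x^\star$, so the iterations before identification are the whole cost of the method.

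Upper bounds on the identification time of proximal gradient methods are given in [12, 14]. For second-order variants, recent work gives worst-case upper bounds [19] and eventual acceptance of full steps [18]. It has long been understood that constraints and kinks can shorten a Newton step, which motivates the projected searches of [1, 4, 11]. A rejected unit step for a related method appears in [9], and iteration counts that grow with the mesh are studied in [15]. Exact rates on random data are known for first-order methods on quadratics [16], and for some higher-order methods that draw fresh data at each iteration [5]. We are not aware of such a rate, or of a lower bound on random instances, for the method of [2].

We provide both. Our setting (Assumption 1) has Gaussian data, a weak signal, and a random start at distance of order $n^{-\beta}$ from $x^\star$, followed by a warm-up. Let $d_k$ be the Newton direction at the iterate $x_k$. While earlier stepsizes stay bounded away from one and $\|x_k-x^\star\|\ge n^{-1/2+\varepsilon}$, we show that
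$$F(x_k+\alpha d_k)-F(x_k)=\Big(-\alpha+\frac{1+\chi}{2}\,\alpha^2+o(1)\Big)\|Ad_k\|^2,\qquad \chi=h\sqrt\kappa,$$
for $\alpha\in[0,1]$. The Riemannian Taylor model predicts this formula with $\chi=0$. The extra curvature comes from many small coordinates changing sign. A single such coordinate is suggested in [2, Sec. 5.2] as the cause of some poor steps observed there.

Writing $q$ for the local rate of the proximal gradient method, we obtain the following contraction factors in this range.

| Stepsize rule | Condition | Contraction factor |
|---|---|---|
| exact line search | any $\chi$ | $q\,\chi/(\chi+1)$ |
| best Armijo step, parameter $m_1$ | $\chi>1-2m_1$ | $q\,(\chi-1+2m_1)/(\chi+1)$ |
| best step that does not increase $F$ | $\chi>1$ | $q\,(\chi-1)/(\chi+1)$ |

The last two lines bound all such rules, even those that know $x^\star$. The minimizer satisfies the nondegeneracy and second-order conditions of [2]. The name "Newton acceleration" was chosen there by analogy with Nesterov's method, and the analogy turns out to be quantitative: the gain is of order $1/\sqrt\kappa$ per iteration.

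These bounds concern the search along the Newton direction. They do not apply to every use of that direction, and we show that unit steps without a line search terminate in a bounded number of iterations.

Section 2 recalls the method and the random model. Section 3 analyzes the iteration for arbitrary damped steps. Section 4 deduces the rates and identification times. The appendix proves the properties of the random instance that we use.

## 2 Preliminaries: method, model, and example

### 2.1 Recalls on Newton acceleration

Let $\operatorname{soft}(x,t)=\operatorname{sign}(x)(|x|-t)_+$, applied entrywise. For (P), the manifold identified at $x$ is the space of vectors supported on $\operatorname{supp}x$, with retraction $x+d$. The method of [2, Sec. 4.2] reads as follows.

**Algorithm 1.** Given $y_0$ and $\gamma<1/\|A\|^2$, repeat for $k=1,2,\dots$:

1. Compute $x_k=\operatorname{soft}\big(y_{k-1}-\gamma A^\top(Ay_{k-1}-b),\gamma\lambda\big)$ and $I_k=\operatorname{supp}x_k$.
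2. Let $N_k$ minimize $\frac12\|Ax-b\|^2+\lambda\langle\operatorname{sign}x_k,x\rangle$ over vectors supported on $I_k$, and set $d_k=N_k-x_k$.
3. Choose $\alpha_k\ge0$ and set $y_k=x_k+\alpha_kd_k$.

The slope of $F$ along $d_k$ is $-\|Ad_k\|^2$, so the Armijo condition is
$$F(x_k+\alpha_kd_k)\le F(x_k)-m_1\alpha_k\|Ad_k\|^2. \tag{2.1}$$
We allow $0\le m_1<1/2$. For $m_1=0$, this only requires that $F$ does not increase.

### 2.2 Recalls on the Gaussian lasso

**Model.** Fix $\delta\in(0,1)$ and $\lambda>0$. The matrix $A$ has $m=\delta n$ rows and independent $\mathcal N(0,1/m)$ entries. The response is $b=Ax^\natural+\xi$, with $\xi\sim\mathcal N(0,I_m)$ independent of $A$. The entries of the deterministic vector $x^\natural$ have a fixed empirical distribution, that of a variable $X_0$ with finitely many values. We let $n\to\infty$ along the integers for which this makes sense. "With high probability" means with probability tending to one.

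Almost surely, $x^\star$ is unique. We write $S=\operatorname{supp}x^\star$ and $u=A^\top(b-Ax^\star)/\lambda$.

**Limit of the solution.** Let $Z\sim\mathcal N(0,1)$ be independent of $X_0$, and put $X=X_0+\sigma Z$. The system
$$\sigma^2=1+\delta^{-1}\,\mathbb E\big(\operatorname{soft}(X,\theta)-X_0\big)^2,\qquad \lambda=\theta(1-\eta),\qquad \eta=\delta^{-1}\,\mathbb P(|X|>\theta)$$
has a unique solution with $\sigma,\theta>0$, and $\eta\in(0,1)$. Extending [3], Miolane and Montanari [13, Prop. 3.1, Ths. 3.2, 3.3 and F.1] prove that, in probability,
$$\frac{|S|}m\to\eta,\qquad \frac{\|x^\star-x^\natural\|^2}m\to\sigma^2-1,\qquad \frac{\|b-Ax^\star\|^2}m\to\sigma^2(1-\eta)^2, \tag{2.2}$$
and that the empirical law of the entries of $x^\star+\lambda u/(1-|S|/m)$ converges to the law of $X$.

**Constants.** Let $\rho$ be the density of $|X|$ at $\theta$. We define
$$\mu=(1-\sqrt\eta)^2,\quad \kappa=\Big(\frac{1+\sqrt\eta}{1-\sqrt\eta}\Big)^2,\quad h=\frac{\theta\rho}{\mathbb P(|X|>\theta)},\quad \chi=h\sqrt\kappa,$$
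as well as $q=1-\gamma\mu$ and $\tau=1-\eta$.

Let $\nu$ be the Marchenko–Pastur law with ratio $\eta$. It is supported on $[\mu,\kappa\mu]$, and it is the limiting spectral law of the Riemannian Hessian $A_S^\top A_S$ (see the appendix). For $\gamma\kappa\mu<1$, set
$$G_i=\int(1-\gamma x)^i\,d\nu(x),\qquad \bar G_i=\int\frac{(1-\gamma x)^i}{x}\,d\nu(x)=\gamma\sum_{l\ge i}G_l .$$
Then $G_0=1$, $\bar G_0=1/\tau$, $G_{i+1}\le qG_i$ and $\bar G_{i+1}\le q\bar G_i$. The density of $\nu$ vanishes like a square root at $\mu$, which gives
$$G_i\asymp \frac{q^i}{(1+i)^{3/2}},\qquad \frac{G_{i+1}}{G_i}\to q,\qquad \int(x-\mu)^2(1-\gamma x)^{i}\,d\nu\le \frac{CG_i}{(1+i)^2}. \tag{2.3}$$

### 2.3 Running example

**Example 2.1 (pure noise).** Take $x^\natural=0$, and let $t=\theta/\sigma$. With $\varphi$ the normal density,
$$\delta\eta=\mathbb P(|Z|>t),\qquad h=\frac{t\varphi(t)}{\mathbb P(Z>t)}>t^2 .$$
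Given $|Z|>t$, the excess $|Z|-t$ is stochastically smaller than $|Z|$. Hence $1-\sigma^{-2}=\delta^{-1}\mathbb E(|Z|-t)_+^2\le\eta$, and so $\sigma^2(1-\sqrt\eta)<1$.

If $\delta\le0.3$, then $t>1$, and therefore $\chi>1$ for every $\lambda$. For fixed $\delta$, every $\eta\in(0,1)$ arises from some $\lambda$. As $\eta\to1$, $\kappa\to\infty$ and $h$ tends to a positive limit.

The proportions $n:m:|S|=4000:400:249$ give $h\approx4.2$, $\sqrt\kappa\approx8.5$ and $\chi\approx36$. These are the proportions of the experiment in [2, Sec. 5.2], which uses a logistic loss and is not covered by our results.

## 3 Proximal gradient with damped Newton steps

We work under the following assumption.

**Assumption 1.** The data follow the model of Section 2.2, and:

- i) the signal is weak, in the sense that $\sigma^2(1-\sqrt\eta)<1$;
- ii) $\gamma$ is fixed, with $0<\gamma<(1+\delta^{-1/2})^{-2}$;
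- iii) $y_0=x^\star+s_0\zeta$, where $s_0=n^{-1/2-\beta}$, $\beta\in(0,1/2)$ is fixed, and $\zeta$ is, given the data, a standard Gaussian vector supported on $S$;
- iv) the warm-up length $k_0$ satisfies $k_0\to\infty$ and $k_0=o(\log n)$.

Point i) excludes an isolated eigenvalue of the Hessian below $\mu$. Point ii) is the limiting form of $\gamma<1/\|A\|^2$.

In the proofs and intermediate results, $\eta$ stands for $|S|/m$, and $\tau,\mu,q,\nu$ are computed from it. By (2.2), this changes the constants in our theorems by $o(1)$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in the iteration, the coordinate and the stepsizes.

### 3.1 Localization of the iteration

After changing the signs of some columns, we may assume $u\ge0$, and hence $x^\star\ge0$. Define the slacks and the *signed margins* by
$$w_j=\lambda(1-u_j),\qquad a_j=x_j^\star-w_j/\tau .$$
Thus $a_j=x_j^\star$ on $S$, and $a_j=-w_j/\tau$ outside $S$. Only coordinates with a small margin will enter or leave the support, so we set
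$$J=\{j:|a_j|\le s_0\log^2n\},\qquad V=S\cup J,\qquad H=A_V^\top A_V,\qquad \Phi=I-\gamma H .$$
Vectors are restricted to $V$ from now on. Let
$$\ell_k=\Phi^k(y_0-x^\star),\qquad s_k=s_0\sqrt{G_{2k}},\qquad \omega=n^{-\beta/2},\qquad \bar k=\lceil\log n/\log(1/q)\rceil .$$
The next result is proved in the appendix.

**Proposition 3.1 (Regularity of the instance).** Under Assumption 1, for each fixed $\varepsilon>0$, the following hold with high probability.

- **(R1)** Uniformly for $n^{-1+\varepsilon}\le t\le n^{-1/2}$, each of the intervals $[-t,0)$ and $(0,t]$ contains $(1+o(1))\rho nt$ of the $a_j$. Moreover, $\min_j|a_j|\ge1/(n\log n)$.
- **(R2)** We have $\gamma\|A\|^2<1$ and $H\succeq(\mu-\log^{-2}n)I$. In particular, $\|\Phi^i\|\le Cq^i$ for $i\le\log^2n$.
- **(R3)** For $0\le i\le\log^2n$ and every $v$ supported on $J$,
$$\|\Phi^iv-G_iv\|_\infty+\|A_{V^c}^\top A_V\Phi^iv\|_\infty\le\omega q^i\|v\|_\infty .$$
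- **(R4)** For $0\le k\le\bar k$,
$$\|\ell_k\|_\infty+\|A_{V^c}^\top A_V\ell_k\|_\infty\le s_0q^k\log n,\qquad \|\ell_k\|^2=(1+o(1))|S|s_k^2 .$$
For $k_0\le k\le\bar k$, also $\langle\ell_k,H\ell_k\rangle=(\mu+o(1))\|\ell_k\|^2$.

Since $\Phi^iH^{-1}=\gamma\sum_{l\ge i}\Phi^l$, (R3) also holds for $i\le\bar k$ with $\Phi^iH^{-1}$, $\bar G_i$ and $C\omega$ in place of $\Phi^i$, $G_i$ and $\omega$. The terms with $l>\log^2n$ sum to less than any power of $1/n$.

We describe the iteration through
$$z_k=y_{k-1}-\gamma\big(w+H(y_{k-1}-x^\star)\big),\qquad r_k=(-z_k)_+,\qquad p_k=w+H(N_k-x^\star).$$
Here $z_k$ is the point before thresholding, and $p_k$ is the gradient of the smooth model at the Newton point. Let $D_k$ be the largest $|a_j|$ over $j\in I_k\triangle S$, with $D_k=0$ if $I_k=S$. Fix $\bar\alpha\in(0,1)$ and set
$$\pi_{l,k}=\prod_{l\le i<k}(1-\alpha_i),\qquad E_k=s_0q^k\prod_{1\le i<k}\big(1-\min(\alpha_i,\bar\alpha)\big),\qquad \omega'=n^{-\beta/3}.$$

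**Lemma 3.2 (Decoupling).** Assume (R1)–(R4) and $n$ large. For all stepsizes in $[0,1]$ and all $1\le k\le\bar k$:

i) $x_k=(z_k)_+$ on $V$, $x_k=0$ outside $V$, and both $x_k$ and $N_k$ are positive on $V\setminus J$.

ii) $D_k\le E_k\log^3n$, $\ \|p_k-w\|_\infty\le2D_k$, and $\|r_k-\gamma w\|_\infty\le E_k\log^6n$.

iii) For $j\in J$,
$$N_{k,j}=a_j+p_{k,j}/\tau+O(\omega D_k), \tag{3.1}$$
$$z_{k,j}=a_j+\pi_{1,k}\ell_{k,j}+B_{k,j}+O(\omega'E_k), \tag{3.2}$$
where
$$B_{k,j}=\pi_{1,k}\bar G_kw_j+\sum_{1\le l<k,\ j\notin I_l}\Big(\pi_{l,k}G_{k-l}\,r_{l,j}-\alpha_l\pi_{l+1,k}\bar G_{k-l}\,\tau a_j\Big).$$

iv) For $j\in J\setminus S$, we have $B_{k,j}\ge0$ and, if $k\ge2$,
$$z_{k,j}\le q(1-\alpha_{k-1})x_{k-1,j}-(1-q)|a_j|+\pi_{1,k}|\ell_{k,j}-q\ell_{k-1,j}|+O(\omega'E_k). \tag{3.3}$$

*Proof.* We argue by induction, assuming the statements for all indices below $k$.

*Step 1: expansion of $z_k$.* For $l<k$ we have $x_l=z_l+r_l$ and $N_l-x^\star=H^{-1}(p_l-w)$. Unrolling the iteration gives
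$$z_k-x^\star=\pi_{1,k}\ell_k-\gamma w+\sum_{1\le l<k}\Phi^{k-l}\Big(\pi_{l,k}(r_l-\gamma w)+\alpha_l\pi_{l+1,k}H^{-1}(p_l-w)\Big). \tag{3.4}$$
The vectors $w$, $r_l$ and $p_l$ are supported on $J$, and the last two vanish on $I_l$. Moreover,
$$q^{k-l}\pi_{l,k}E_l\le E_k,\qquad q^{k-l}\pi_{l+1,k}E_l\le E_k/(1-\bar\alpha).$$
By (R3) and ii), replacing $\Phi^i$ by $G_i$ and $\Phi^iH^{-1}$ by $\bar G_i$ in the sum changes each coordinate by $O(\omega E_k\log^7n)$.

On $V\setminus J$, this gives $|z_{k,j}-x_j^\star|\le2s_0\log n<x_j^\star$. The same expansion of $y_{k-1}-x^\star$ gives $\|A_{V^c}^\top A_V(y_{k-1}-x^\star)\|_\infty=O(s_0\log n)$. This is less than every slack outside $V$, so those coordinates stay at zero.

For $j\in J$, use $\alpha_l\pi_{l+1,k}=\pi_{l+1,k}-\pi_{l,k}$ and $\gamma G_i=\bar G_i-\bar G_{i+1}$. The coefficient of $-w_j$ telescopes to $1/\tau-\pi_{1,k}\bar G_k$. If $j\notin I_l$, then $N_{l,j}=0$, and (3.1) gives $p_{l,j}=-\tau a_j+O(\omega D_l)$. This proves (3.2).

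*Step 2: coordinates in $J\cap S$.* We have $\tau\bar G_i\le q$ for $i\ge1$, and $\sum_l\alpha_l\pi_{l+1,k}\le1$. Hence $B_{k,j}\ge-qa_j$, and
$$z_{k,j}\ge(1-q)a_j-2E_k\log n .$$
Thus $r_{k,j}\le2E_k\log n$, and $z_{k,j}\le0$ forces $a_j\le CE_k\log n$.

*Step 3: coordinates in $J\setminus S$.* Now $a_j<0$, so every term of $B_{k,j}$ is nonnegative. Write $\alpha=\alpha_{k-1}$. From $G_{i+1}\le qG_i$ and $\bar G_{i+1}\le q\bar G_i$, we get
$$B_{k,j}\le q\Big((1-\alpha)(B_{k-1,j}+r_{k-1,j})+\alpha|a_j|\Big).$$
Substituting (3.2) at $k$ and at $k-1$ gives (3.3). Also $z_{1,j}=\ell_{1,j}-\gamma\tau|a_j|$, and $\gamma\tau\ge1-q$. Dividing (3.3) by $E_k$ and iterating, we obtain $(z_{k,j})_+\le CE_k\log^2n$. The same inequality shows that $z_{k,j}>0$ forces $|a_j|\le CE_k\log^2n$.

In all cases $z_{k,j}\ge-o(1)>-2\gamma\lambda$, so soft thresholding returns $(z_k)_+$. This proves the claims on $x_k$ and $D_k$.

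*Step 4: the Newton point.* By (R3) for $H^{-1}$,
$$N_k-x^\star=(p_k-w)/\tau+O(\omega\|p_k-w\|_\infty)$$
in each coordinate. We have $p_{k,j}=0$ on $I_k$ and $N_{k,j}=0$ outside $I_k$. Up to the error term, $|p_{k,j}-w_j|$ therefore equals $\tau|a_j|$ on $I_k\triangle S$, and zero elsewhere. Hence $\|p_k-w\|_\infty\le2D_k$. Both (3.1) and the positivity of $N_k$ on $V\setminus J$ follow.

*Step 5: the bound on $r_k-\gamma w$.* By Step 2, only $j\in J\setminus S$ remains. For each $i\le k$, (3.4) and the bounds on $x_{i,j}$, $\ell_{i,j}$ and $p_l-w$ give
$$\sum_{1\le l\le i}\pi_{l,i}G_{i-l}\,(r_{l,j}-\gamma w_j)=O(E_i\log^4n).$$
The sequence $(G_i)$ is positive and log-convex, with $G_0=1$. Kaluza's theorem [10] states that, for such a sequence, $1/\sum_iG_it^i=1-\sum_{i\ge1}f_it^i$ with all $f_i\ge0$. Comparing coefficients gives $f_i\le G_i\le q^i$.

Since $\pi_{l,i}\pi_{i,k}=\pi_{l,k}$, the inverse of the triangular system has unit diagonal and off-diagonal entries $-\pi_{i,k}f_{k-i}$. Thus $|r_{k,j}-\gamma w_j|\le CE_k\log^5n$, which closes the induction. ∎

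### 3.2 Structure of the spurious coordinates

Inequality (3.3) shows that a coordinate of $J\setminus S$ tends to stay out of the support once it has left. A coordinate that is still in the support has therefore not been thresholded recently, and it follows the linear dynamics $\ell_k$. We now make this precise.

Let $T=\lfloor\sqrt{\log k_0}\rfloor$. For $k_0\le k\le\bar k$ and $j\in J\setminus S$, define
$$c_k=\pi_{1,k}s_k,\qquad t_j=|a_j|/c_k,\qquad Z_j=\ell_{k,j}/s_k,$$
$$\Theta_j=\frac{(1-\bar\alpha)^{-T}}{(1-q)s_k}\sum_{l=k-T}^{k-1}|\ell_{l+1,j}-q\ell_{l,j}|+\frac1{s_k}\sum_{1\le l<k-T}G_{k-l}|\ell_{l,j}| .$$
The variables $Z_j$ and $\Theta_j$ depend on $k$, but not on the stepsizes.

**Lemma 3.3.** Assume (R1)–(R4). There is a sequence $\epsilon_n\to0$ such that, if $k_0\le k\le\bar k$ and $\alpha_1,\dots,\alpha_{k-1}\in[0,\bar\alpha]$, then for all $j\in J\setminus S$:

- a) if $Z_j>t_j+\epsilon_n$, then $j\in I_k$;
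- b) if $j\in I_k$ and $t_j>\Theta_j+\epsilon_n$, then $|x_{k,j}/c_k+t_j-Z_j|\le\Theta_j+\epsilon_n(1+t_j)$.

*Proof.* By (2.3), $E_k\le Ck^{3/4}c_k$. Hence $\omega'E_l=o(c_k)$ for $k-T\le l\le k$. Point a) follows from (3.2) and $B_{k,j}\ge0$.

For b), suppose that $j\notin I_l$ for some $l\in[k-T,k-1]$. Since $\pi_{1,l+1}\le(1-\bar\alpha)^{-T}\pi_{1,k}$, (3.3) gives
$$z_{l+1,j}\le(1-q)c_k\big(-t_j+\Theta_j+o(1)\big)<0 .$$
Repeating the argument yields $j\notin I_k$, a contradiction.

So only indices $l<k-T$ occur in $B_{k,j}$. For these, (3.2) gives $r_{l,j}\le|a_j|+\pi_{1,l}|\ell_{l,j}|+O(\omega'E_l)$. Therefore
$$0\le B_{k,j}\le Cq^T|a_j|+c_k\Theta_j+o(c_k),$$
and b) follows from (3.2). ∎

**Lemma 3.4.** Let Assumption 1 hold and fix $\varepsilon>0$. With high probability, the following holds for all $k_0\le k\le\bar k$ and all $n^{\varepsilon/4}\le M\le|J\setminus S|$. Over the $M$ indices of $J\setminus S$ with smallest $|a_j|$:

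- the empirical distribution function of $Z_j$ is uniformly within $o(1)$ of the standard normal one;
- the mean of $Z_j^4$ is at most $4$;
- the mean of $\Theta_j^4$ is $o(1)$.

*Proof.* Condition on data satisfying (R1)–(R3). The array $\ell_{l,j}/(s_0q^l)$, for $1\le l\le\bar k$ and $j\in J\setminus S$, is centered Gaussian. Its covariance blocks are the restrictions to $J\setminus S$ of
$$q^{-l-l'}\big(\Phi^{l+l'}-\Phi^lP\Phi^{l'}\big),$$
where $P$ is the coordinate projection on $J\setminus S$. By (R3) and symmetry of the matrices $\Phi^i$, each block is within $C\omega$ of $q^{-l-l'}(G_{l+l'}-G_lG_{l'})I$ in operator norm.

Positive semidefinite matrices satisfy $\|\Gamma_1^{1/2}-\Gamma_2^{1/2}\|\le\|\Gamma_1-\Gamma_2\|^{1/2}$. We can thus couple the array with one that has exactly the latter covariance, so that all entries differ by at most $n^{-\beta/5}$ with high probability. This changes each $Z_j$ and $\Theta_j$ by $o(1)$. It also makes the pairs $(Z_j,\Theta_j)$ independent and identically distributed in $j$.

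For the new array, (2.3) gives $\operatorname{Var}Z_j=1-G_k^2/G_{2k}\to1$ and
$$\|\Theta_j\|_{L^4}\le\frac{C^T}{k_0}+C\sum_{T<i<k}i^{-3/2}\Big(\frac{k}{k-i}\Big)^{3/4}\le\frac{C^T}{k_0}+\frac C{\sqrt T}\to0 .$$
With high probability, all $|Z_j|$ and $\Theta_j$ are at most $\log n$. Apply Hoeffding's inequality to the truncated fourth powers, and the Dvoretzky–Kiefer–Wolfowitz inequality to the $Z_j$. Deviations of size $1/\log n$ have probability at most $C\exp(-M/\log^{10}n)$. A union bound over $k$ and $M$ concludes. ∎

### 3.3 The objective along the Newton direction

Let $k_\varepsilon$ be the first $k$ such that $\|x_k-x^\star\|<n^{-1/2+\varepsilon}$.

**Theorem 3.5 (Effective curvature).** Let Assumption 1 hold, and fix $\bar\alpha\in(0,1)$ and $\varepsilon\in(0,1/2-\beta)$. With high probability, the following holds for every choice of stepsizes and every $k\in[k_0,k_\varepsilon)$ such that $\alpha_1,\dots,\alpha_{k-1}\in[0,\bar\alpha]$.

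a) The support is not yet identified:
$$|I_k\setminus S|=\Big(\frac{\rho}{\sqrt{2\pi\delta\eta}}+o(1)\Big)\sqrt n\,\|x_k-x^\star\| .$$

b) Uniformly in $\alpha\in[0,1]$,
$$F(x_k+\alpha d_k)-F(x_k)=\Big(-\alpha+\frac{1+\chi}2\alpha^2+o(1)\Big)\|Ad_k\|^2 .$$

c) If $\alpha_k\in[0,1]$, then $\|x_{k+1}-x^\star\|=\big((1-\alpha_k)q+o(1)\big)\|x_k-x^\star\|$.

*Proof.* We work on the events of Proposition 3.1, applied with $\varepsilon/2$, and of Lemma 3.4.

*Step 1: norms.* By (R1), $|J|\le\sqrt n$. For $k\le\bar k$, (3.4), (R2) and Lemma 3.2 give
$$\|x_k-x^\star-\pi_{1,k}\ell_k\|+\|N_k-x^\star\|\le Cn^{1/4}E_k\log^7n .$$
If the earlier steps are at most $\bar\alpha$, the right side is $o(\sqrt n\,c_k)$. Then (R4) yields
$$\|x_k-x^\star\|^2=(1+o(1))|S|c_k^2,\qquad \|Ad_k\|^2=(\mu+o(1))|S|c_k^2, \tag{3.5}$$
the second estimate for $k\ge k_0$.

Since $c_{\bar k}\le n^{-3/2}$, the indices in the statement satisfy $k<\bar k$. They also satisfy $n^{-1+\varepsilon}/2\le c_k\le s_0$. The first display at $k+1$, together with $s_{k+1}/s_k\to q$, proves c).

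*Step 2: the cost of sign changes.* Write $c=c_k$. Since $x_k\ge0$,
$$F(x_k+\alpha d_k)-F(x_k)=\Big(-\alpha+\frac{\alpha^2}2\Big)\|Ad_k\|^2+2\lambda c\sum_{j\in I_k}\psi_j, \tag{3.6}$$
where $\psi_j$ is the negative part of $\big((1-\alpha)x_{k,j}+\alpha N_{k,j}\big)/c$.

On $V\setminus J$ we have $\psi_j=0$. On $I_k\cap J$, (3.1) gives $N_{k,j}=a_j+o(c)$. For $j\in S$, then, $\psi_j$ is $o(1)$ and vanishes unless $a_j\le c$. By (R1), these terms sum to $o(nc)$. For $j\in I_k\setminus S$,
$$\psi_j=\big(t_j-(1-\alpha)(x_{k,j}/c+t_j)\big)_++o(1)\le t_j+o(1).$$

*Step 3: large margins.* If $j\in I_k\setminus S$ and $t_j\ge1$, Lemma 3.3 implies $t_j\le2(|Z_j|+\Theta_j)$. Let $L\ge1$. By (R1) and the fourth-moment bounds, at most $CncL^{-3}$ such indices have $t_j\in[L,2L]$. Summing over dyadic intervals, the indices with $t_j\ge L$ contribute at most $Cnc/L^2$ to both $\sum_j\psi_j$ and $|I_k\setminus S|$.

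*Step 4: bounded margins.* Fix $L$, and give mass $1/(\rho nc)$ to each triple $(t_j,Z_j,\Theta_j)$ with $j\in J\setminus S$ and $t_j\le L$. By (R1) and Lemma 3.4, this measure converges weakly to the product of Lebesgue measure on $[0,L]$, the standard normal law, and the point mass at $0$. The convergence is uniform in $k$ and $c$.

The limit gives no mass to $\{t=0\}$ or $\{t=Z\}$. So Lemma 3.3 shows that, for all but $o(nc)$ of these indices, $j\in I_k$ exactly when $Z_j>t_j$. In that case $\psi_j=(t_j-(1-\alpha)Z_j)_++o(1)$. Each exceptional index contributes at most $L+1$.

Letting $n\to\infty$ and then $L\to\infty$, we obtain
$$\frac{|I_k\setminus S|}{\rho nc}\to\mathbb EZ_+=\frac1{\sqrt{2\pi}},\qquad \frac1{\rho nc}\sum_{j\in I_k}\psi_j\to\mathbb E\int_0^{Z_+}\big(t-(1-\alpha)Z\big)_+\,dt=\frac{\alpha^2}4 .$$

*Conclusion.* The first limit and (3.5) give a). By the second limit, the last term of (3.6) equals $\lambda\rho nc^2(\alpha^2/2+o(1))$. Finally,
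$$\frac{\lambda\rho nc^2}{\|Ad_k\|^2}\to\frac{\lambda\rho}{\mu\delta\eta}=\frac{\theta\rho}{\delta\eta}\cdot\frac{1-\eta}{(1-\sqrt\eta)^2}=h\sqrt\kappa ,$$
which proves b). ∎

The last line explains the square root. The smooth curvature $\mu$ along the error is of order $1/\kappa$. The curvature created by the kinks is $h(1-\eta)$, which is of order $h/\sqrt\kappa$.

## 4 Line searches and identification time

Let $K$ be the first $k\ge k_0$ such that $\operatorname{sign}x_k=\operatorname{sign}x^\star$. At that iteration $N_K=x^\star$. For $\alpha\in[0,1)$, define
$$\mathcal K(\alpha)=\frac{(1/2-\beta)\log n}{-\log\big((1-\alpha)q\big)} .$$

### 4.1 Line search and linear convergence

**Theorem 4.1.** Let Assumption 1 hold, take $\alpha_k=0$ for $k<k_0$, and fix $\varepsilon\in(0,1/2-\beta)$. The following hold with high probability.

a) *Lower bound.* Let $m_1\in[0,1/2)$ satisfy $\chi>1-2m_1$, and put $\alpha^\star=2(1-m_1)/(1+\chi)<1$. Every sequence of stepsizes $\alpha_k\ge0$ that satisfies (2.1) obeys, for $k_0\le k<k_\varepsilon$,
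$$\alpha_k\le\alpha^\star+o(1),\qquad \|x_{k+1}-x^\star\|\ge\big((1-\alpha^\star)q+o(1)\big)\|x_k-x^\star\| .$$
Moreover, $K\ge(1+o(1))\,\mathcal K(\alpha^\star)$.

b) *Attainment.* In the setting of a), all three relations are equalities when $\alpha_k$ is the largest step in $[0,1]$ that satisfies (2.1).

c) *Other rules.* For any $\chi$, the three equalities hold for exact line search on $[0,1]$, with $\alpha^\star=1/(1+\chi)$. They hold for the proximal gradient method with $\alpha^\star=0$.

*Proof.* In each case, fix $\bar\alpha\in(\alpha^\star,1)$. Let $k_0\le k<k_\varepsilon$, and suppose that all earlier steps are at most $\bar\alpha$. By Theorem 3.5 b), condition (2.1) on $[0,1]$ reads
$$\tfrac{1+\chi}2\,\alpha(\alpha-\alpha^\star)+o(1)\le0 .$$
It fails at $\alpha=1$, and hence for all $\alpha\ge1$ by convexity of $F$. The admissible steps thus form an interval $[0,\alpha^\star+o(1)]$. In the same way, exact line search returns $1/(1+\chi)+o(1)$. So $\alpha_k\le\bar\alpha$ and the induction continues. Theorem 3.5 c) gives the contraction factors.

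By (3.5), $\|x_k-x^\star\|=n^{-\beta+o(1)}$ for $k\le k_0$. Therefore
$$k_\varepsilon\ge\frac{(1/2-\beta-\varepsilon+o(1))\log n}{-\log\big((1-\alpha^\star)q\big)},$$
with equality in cases b) and c). By Theorem 3.5 a), $K\ge k_\varepsilon$.

In cases b) and c), all steps lie in $[0,1]$, so Lemma 3.2 applies up to $\bar k$. By (3.5), $E_{k_\varepsilon}\le n^{-1+\varepsilon+o(1)}$, and we always have $E_{k+1}\le qE_k$. After $O(\varepsilon\log n)$ further iterations, and at the latest at $\bar k$, we get $D_k<1/(n\log n)$. By (R1), this means $I_k=S$. The estimates on $K$ follow because $\varepsilon$ can be taken arbitrarily small. ∎

The threshold in a) is exact. If $\chi<1-2m_1$, Theorem 3.5 b) shows that the unit step is accepted at iteration $k_0$. Above the threshold, it is rejected at every iteration from $k_0$ until the error falls below $n^{-1/2+\varepsilon}$.

In Example 2.1, fix $\delta$, $\gamma$ and $\beta$, and let first $n\to\infty$ and then $\kappa\to\infty$. The identification time is $\Theta(\kappa\log n)$ for the proximal gradient method, and $\Theta(\sqrt\kappa\log n)$ for Newton acceleration with the best monotone line search. For the proportions at the end of that example, no step longer than about $0.055$ decreases $F$ in this range.

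### 4.2 Unit steps and finite termination

With unit steps, the method behaves locally like a primal-dual active set method [8]. The next statement shows that the factor $\log n$ above is due to the line search.

**Proposition 4.2.** Let Assumption 1 hold. Take $\alpha_k=0$ for $k<k_0$ and $\alpha_k=1$ afterwards. With high probability, $K\le k_0+1/\beta+1$.

*Proof.* For $k\ge k_0$, we have $z_{k+1}=N_k-\gamma p_k$. By (3.1), $z_{k+1,j}=a_j+O(\omega D_k)$ for $j\in J\cap I_k$, and $z_{k+1,j}=\gamma\tau a_j+O(\omega D_k)$ for $j\in J\setminus I_k$. Hence $D_{k+1}\le Cn^{-\beta/2}D_k$. Since $D_{k_0}\le n^{-1/2}$, after $\lfloor1/\beta\rfloor+1$ steps $D_k$ is below the smallest margin, and so it is zero. ∎

## 5 Concluding remarks

Under Assumption 1 and above an explicit threshold, the unit-step and superlinear convergence results of [2] cannot be extended to distances $n^{-1/2+\varepsilon}$ from the solution. In that range Newton acceleration with an Armijo search converges linearly, and Theorem 4.1 gives its best possible rate. A better rate requires changing the direction, changing the search path as in [1, 11], or letting the Newton step increase the objective.

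Our analysis is local, and it uses the warm-up, the weak-signal condition and exact Newton directions. We have not proved anything about cold starts, truncated Newton directions, non-quadratic losses or the nuclear norm.

## A Technical results on the random instance

We prove Proposition 3.1. The sets $S$ and $J$ depend on $A$, so we first compute the law of $A$ given the solution. Using the optimality conditions as a change of variables is the idea of estimator augmentation [17].

### A.1 The design given the solution

Write $\varrho=b-Ax^\star$, $R=\|\varrho\|$, $\Delta=x^\star-x^\natural$, $s=|S|$ and $v=\lambda u/R$. Then
$$A=\varrho v^\top/R+\tilde A,\qquad \xi=\varrho+A\Delta,$$
where the columns of $\tilde A$ lie in $\varrho^\perp\simeq\mathbb R^{m-1}$. Almost surely, $A_S$ has full column rank and $|u_j|<1$ outside $S$. For each signed support, $(\varrho,x_S^\star,\lambda u_{S^c},\tilde A)$ parametrizes the corresponding data $(A,\xi)$ bijectively.

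For fixed $A$, the map $(\varrho,x_S^\star)\mapsto(\xi,A_S^\top\varrho)$ has Jacobian $\det(A_S^\top A_S)$ in absolute value. For fixed $\varrho$, we have $dA=R^{-n}\,d(A^\top\varrho)\,d\tilde A$. The density of the new variables is therefore proportional to
$$R^{-n}\det(A_S^\top A_S)\exp\Big(-\tfrac m2\|v\|^2-\tfrac12\big(R+\langle v,\Delta\rangle\big)^2-\tfrac m2\|\tilde A\|_F^2-\tfrac12\|\tilde A\Delta\|^2\Big). \tag{A.1}$$

Let $\mathbb P_0$ be the law under which $\tilde A$ has independent $\mathcal N(0,\Sigma/m)$ rows, with $\Sigma=(I+\Delta\Delta^\top/m)^{-1}$. Given $(\varrho,x^\star,u)$, the law of $\tilde A$ is $\mathbb P_0$ reweighted by $\det(A_S^\top A_S)$.

Under $\mathbb P_0$, Bartlett's decomposition shows that this determinant is distributed as
$$\det(\Sigma_{SS})\,\Big(\frac{Y_s}m+v_S^\top\Sigma_{SS}^{-1}v_S\Big)\prod_{i=1}^{s-1}\frac{Y_i}m, \tag{A.2}$$
where the $Y_i$ are independent chi-square variables with $m-i$ degrees of freedom. The ratio of its second moment to its squared mean is at most $\prod_{i\le s}(1+2/(m-i))$. This is bounded when $s/m$ stays away from $1$. By Cauchy–Schwarz, every event $\mathcal E$ then satisfies
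$$\mathbb P(\mathcal E\mid\varrho,x^\star,u)\le C\,\mathbb P_0(\mathcal E)^{1/2}. \tag{A.3}$$

### A.2 The margins: proof of (R1)

We have $a_j=|x_j^\star+\lambda u_j/\tau|-\lambda/\tau$. Fix a small $a>0$. By the convergence recalled in Section 2.2, each of $[-a,0)$ and $(0,a]$ contains $n(\rho a+O(a^2))$ margins with high probability.

Condition on $R$, $S$, the signs of $u$, the set $J_a=\{j:|a_j|\le a\}$, and the margins outside $J_a$. By (2.2), we may assume that $R\asymp\sqrt n$, that $s/m$ is near its limit, and that $\|\Delta\|\le C\sqrt n$ for all values of the remaining margins.

Integrating $\tilde A$ out of (A.1) with (A.2), the density of the remaining margins is proportional to
$$e^{-\frac m2\|v\|^2-\frac12(R+\langle v,\Delta\rangle)^2}\Big(1+\frac{\|\Delta\|^2}m\Big)^{-\frac{m-1}2}\,\frac{m+\|\Delta_{S^c}\|^2}{m+\|\Delta\|^2}\,\Big(\tau+\|v_S\|^2+\frac{\langle v_S,\Delta_S\rangle^2}{m+\|\Delta_{S^c}\|^2}\Big).$$
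For $j\in J_a$, we have $\Delta_j=O(1)$ and $v_j=O(n^{-1/2})$. If $j\in S$, varying $a_j$ moves only $\Delta_j$, at unit speed. Otherwise it moves only $v_j$, at speed $\tau/R$. Every partial derivative of the log-density is thus bounded by a constant $C$ independent of $a$.

Given the other margins, each $|a_j|$ therefore has a density within a factor $e^{\pm Ca}$ of the uniform density on $(0,a)$. On each side of zero, the number of margins of size at most $t$ lies stochastically between two binomial variables with success probabilities $e^{\pm Ca}t/a$.

Apply Chernoff's bound on a geometric grid of values $t\ge n^{-1+\varepsilon}$, and then let $a\to0$. This gives the counts in (R1). A union bound shows that some margin is below $1/(n\log n)$ with conditional probability $O(1/\log n)$. ∎

### A.3 The Hessian: proofs of (R2)–(R4)

The extreme singular values of an $m\times p$ standard Gaussian matrix, $p\le m$, lie in $[\sqrt m-\sqrt p-t,\sqrt m+\sqrt p+t]$ with probability at least $1-2e^{-t^2/2}$ [6]. Applied to $\sqrt m\,A^\top$, this gives $\gamma\|A\|^2<1$ with high probability. We intersect all events below with this one.

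By (A.3), it suffices to work under $\mathbb P_0$, with $(\varrho,x^\star,u)$ fixed and satisfying (2.2) and (R1). Then $V$ and $J$ are deterministic, $|J|\le Cn^{1/2-\beta}\log^2n$, and
$$H=v_Vv_V^\top+\Sigma_{VV}^{1/2}H_0\Sigma_{VV}^{1/2}.$$
Here $H_0$ is the Gram matrix of an $(m-1)\times|V|$ matrix with independent $\mathcal N(0,1/m)$ entries. We use three facts.

- By [6], the spectrum of $H_0$ lies within $n^{-1/3}$ of $[\mu,\kappa\mu]$ with high probability.
- For aspect ratios bounded away from $0$ and $1$, the Kolmogorov distance between the spectral law of such a matrix and its Marchenko–Pastur law is $O(n^{-1/2})$ in probability [7]. Since $H-H_0$ has rank at most three, both spectral laws are within $n^{-1/3}$ of $\nu$ with high probability.
- The eigenvectors of $H_0$ are Haar distributed. By concentration on the sphere, for fixed vectors $y,y'$ and a fixed function $f$,
$$\Big|\langle y,f(H_0)y'\rangle-\langle y,y'\rangle\frac{\operatorname{tr}f(H_0)}{|V|}\Big|\le\|f(H_0)\|\,\|y\|\,\|y'\|\,\frac{\log n}{\sqrt n}, \tag{A.4}$$
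except with probability $O(e^{-c\log^2n})$.

*Proof of (R2).* Let $\mu'=\mu-\log^{-2}n$. We have $\Sigma_{VV}^{-1}=I+yy^\top$, with $\|y\|^2\le\|\Delta\|^2/m=\sigma^2-1+o(1)$. So $H\succeq\mu'I$ as soon as $H_0\succ\mu'I$ and $\mu'\langle y,(H_0-\mu'I)^{-1}y\rangle<1$.

The Stieltjes transform of $\nu$ at its lower edge is $\int(x-\mu)^{-1}d\nu=1/(\sqrt\eta(1-\sqrt\eta))$. By the three facts,
$$\mu'\langle y,(H_0-\mu'I)^{-1}y\rangle\le(\sigma^2-1)\frac{1-\sqrt\eta}{\sqrt\eta}+o(1).$$
The right side is less than one by Assumption 1 i). ∎

*Proof of (R3).* Put $\Phi_0=I-\gamma H_0$, and let $i\le\log^2n$. The function $(1-\gamma x)^i$ is monotone and at most $Cq^i$ on $[\mu',1/\gamma]$. Hence
$$\frac{\operatorname{tr}\Phi_0^i}{|V|}=G_i+O(q^in^{-1/3}),\qquad \frac{\operatorname{tr}\Phi^i}{|V|}=G_i+O(q^in^{-1/3}). \tag{A.5}$$

We can write $\Sigma_{VV}^{1/2}=I-c\,\Delta_V\Delta_V^\top/m$ with $c\in[0,1]$. Thus, for every $y$,
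$$\|(H-H_0)y\|\le Cn^{-1/2}\big(|\langle u_V,y\rangle|+|\langle\Delta_V,y\rangle|+|\langle\Delta_V,H_0y\rangle|\big).$$
Let $e_j$ be a coordinate vector with $j\in J$. Since $u_j$ and $\Delta_j$ are bounded, (A.4) gives $\|(H-H_0)\Phi_0^ie_j\|\le Cq^in^{-1/2}\log n$. The identity
$$\Phi^i-\Phi_0^i=-\gamma\sum_{0\le l<i}\Phi^{i-1-l}(H-H_0)\Phi_0^l$$
then yields $\|(\Phi^i-\Phi_0^i)e_j\|\le Cq^in^{-1/2}\log^3n$. By (A.4) and (A.5), entry $j$ of $\Phi^ie_j$ is $G_i+O(q^in^{-1/3})$. Its other entries are $O(q^in^{-1/2}\log^3n)$.

Now let $j'\notin V$. Under $\mathbb P_0$, and given the other columns, $A_{j'}$ is Gaussian with covariance at most $I/m$ and mean
$$\frac{v_{j'}}R\,\varrho-\frac{\Delta_{j'}}{m+\Delta_{j'}^2}\sum_{l\ne j'}\Delta_l\tilde A_l .$$
This mean has norm $O(n^{-1/2})$. So, with high probability, $|A_{j'}^\top A_V\Phi^ie_j|\le Cq^in^{-1/2}\log n$ for all $i$, $j$ and $j'$. Summing these entrywise bounds over $j\in J$ proves (R3). ∎

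*Proof of (R4).* Given the data, the entries of $\ell_k$ and of $A_{V^c}^\top A_V\ell_k$ are centered Gaussian, with standard deviation at most $Cs_0q^k$. A union bound gives the first estimate.

For $i\le2\bar k+1$, the form $\langle\zeta,\Phi^i\zeta\rangle$ has mean $|S|G_i+O(n^{2/3}q^i)$ by (A.5), and variance $O(nq^{2i})$. By (2.3) and Chebyshev's inequality, it equals $(1+o(1))|S|G_i$ for all these $i$, with high probability.

The case $i=2k$ gives $\|\ell_k\|^2$. The last estimate follows from $\gamma\langle\ell_k,H\ell_k\rangle=s_0^2\langle\zeta,(\Phi^{2k}-\Phi^{2k+1})\zeta\rangle$ and $G_{2k+1}/G_{2k}\to q$. ∎
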